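# The Complete Pre-order Polytope: Enforcing All Semi-fence Inequalities in Quasi-polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P^n$ be the convex hull of the incidence vectors of the complete pre-orders on $n$ nodes. Gurgel and Wakabayashi showed that the semi-$k$-fence inequalities define facets of $\mathcal P^n$ and that their separation problem is $\mathcal{NP}$-complete. We show that these inequalities can nevertheless be enforced, exactly and for all $k$ at once. Given a rational point $x$, a deterministic algorithm either finds a valid inequality violated by $x$ (not necessarily a semi-fence), or establishes that $x$ satisfies every semi-$k$-fence inequality. Its running time is $n^{O(\log^2 n)}$ times a polynomial in the encoding length of $x$. It uses only linear programming, although every linear extended formulation that implies these inequalities has exponential size. The result follows from a theorem on the Boolean quadric polytope. That theorem also covers the simple fences of the linear ordering polytope and, in time $n^{t^{O(1)}\log^2 n}$, all its graphical inequalities with right-hand side at most $t$.

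**Keywords:** Complete pre-order, linear ordering, fence inequalities, Boolean quadric polytope, separation problem, quasi-polynomial time.

## 1. Introduction and basic notation

Let $D_n=(V_n,A_n)$ be the complete digraph of order $n$. A *complete pre-order*, or weak order, is a set of arcs that is total and transitive as a relation on $V_n$. The convex hull of the incidence vectors of these sets is denoted by $\mathcal P^n$. Its basic relaxation $Q^n$ is given by $0\le x\le 1$, the total inequalities $x_{uv}+x_{vu}\ge1$ and the triangle inequalities $x_{uv}+x_{vw}-x_{uw}\le 1$.

For $k\ge3$, distinct nodes $s_1,\dots,s_k,i_1,\dots,i_k$ determine the *semi-$k$-fence inequality*

$$x_{s_ki_k}+\sum_{j\ne l}x_{i_js_l}-\sum_{j<k}x_{i_js_j}\le k^2-2k+2. \tag{1}$$

Gurgel and Wakabayashi [1996] proved that (1) defines a facet of $\mathcal P^n$. On linear orders it reduces to the simple $k$-fence inequality of Grötschel, Jünger and Reinelt [1985]. Building on Müller [1996], they also proved that separating (1), with $k$ part of the input, is $\mathcal{NP}$-complete even if the triangle inequalities hold. Their motivation was to learn whether a cutting plane algorithm can make use of these facets.

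For that purpose a violated semi-fence is not needed, since any violated valid inequality will do. We say that an algorithm *enforces* a class $\mathcal F$ of valid inequalities for a polytope $P$ if, given a rational point $x$, it does one of the following:

- it returns an inequality that is valid for $P$ and violated by $x$;
- it asserts, correctly, that $x$ satisfies all members of $\mathcal F$.

The classical example of this way around $\mathcal{NP}$-hardness is the theta body, which implies the clique inequalities of the stable set polytope (Grötschel, Lovász and Schrijver [1988]). For ordering polytopes, Caprara and Fischetti [1996] and Müller [1996] gave tractable classes that contain many Möbius ladders. We know of no comparable result for fences.

The usual convex relaxations do not provide one. Linear formulations need size $2^{\Omega(n)}$ (Proposition 13). The polynomial behind a $k$-fence is $(\sum_j\xi_j-1)(\sum_j\xi_j-2)$ on $\{0,1\}^k$. It has a sum-of-squares certificate of degree $O(\sqrt k\log k)$ (Kurpisz, Potechin and Wirth [2021]), and degree $\Omega(\sqrt k)$ is necessary even if a small constant error is allowed (Lee, Prakash, de Wolf and Yuen [2016]). This gives semidefinite programs of size $\exp(O(\sqrt n\log^2 n))$, the best bound we can extract from earlier work.

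We prove that all semi-fences can be enforced in time $n^{O(\log^2n)}$, up to a polynomial in the input length (Theorem 10). Within the same time one can compute a bound for the complete pre-order problem that is at least as strong as the linear program containing all of them (Corollary 11).

In Section 2 we introduce a class of inequalities for the Boolean quadric polytope and prove a lifting lemma. In Section 3 we enforce this class, first approximately and then exactly. In Section 4 we apply the result to $\mathcal P^n$ and to related polytopes.

Several ingredients come from elsewhere. Running the ellipsoid method with an oracle that may accept a point is the round-or-cut technique of Carr, Fleischer, Leung and Phillips [2000]. Bounding correlation by a loss of entropy is due to Barak, Raghavendra and Steurer [2011] and Raghavendra and Tan [2012]. One of our steps is a standard multiplicative weights update. The recursion is modelled on the clique versus stable set protocol of Yannakakis [1991], and Lemma 8 iterates that protocol; see Aprile and Faenza [2020] for its use in explicit formulations. That protocol needs events that exclude each other. Our main task is to treat events that are only negatively correlated, and then to remove the resulting error.

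We write $[N]=\{1,\dots,N\}$ and $x(S)=\sum_{i\in S}x_i$. The set of unordered pairs in $S$ is $E(S)$, and $\langle x\rangle$ is the encoding length of $x$. For probability distributions $P,R$ on a finite set, $\mathrm{KL}(P\|R)=\sum_vP(v)\ln(P(v)/R(v))$. Pinsker's inequality states that $\mathrm{KL}(P\|R)\ge2(P(E)-R(E))^2$ for every event $E$.

## 2. The Boolean quadric cone and graphical forms

Fix integers $N\ge2$ and $t\ge1$. We consider vectors $y$ with coordinates $y_\emptyset$, $y_i$ for $i\in[N]$, and $y_{ij}$ for $ij\in E([N])$. There are at most $N^2$ coordinates, and we put $y_{ii}:=y_i$.

For $X\subseteq[N]$, let $\chi^X$ be the $0/1$ vector whose coordinate is $1$ exactly when its index set is contained in $X$. Let $\mathcal C$ be the cone generated by these vectors. Its section $y_\emptyset=1$ is the *Boolean quadric polytope* (Padberg [1989]). We also use the cones

$$\mathcal M=\{y\mid 0\le y_{ij}\le y_i\le y_\emptyset\ \text{ for all } i,j\}\supseteq\mathcal C,$$

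$$\mathcal M_T=\{y\in\mathcal M\mid y_v=y_\emptyset,\ y_{iv}=y_i\ \text{ for all } v\in T,\ i\in[N]\}.$$

Note that $\chi^X\in\mathcal M_T$ whenever $T\subseteq X$.

**Definition 1.** A *graphical form* with *support* $S\subseteq[N]$ and *right-hand side* $c$ is a linear form

$$q(y)=\sum_{i\in S}a_iy_i-\sum_{ij\in E(S)}b_{ij}y_{ij}-c\,y_\emptyset ,$$

with integers $a_i\ge1$, $b_{ij}\ge0$, $c\ge0$, such that $q(\chi^X)\le0$ for all $X$. The set of graphical forms with $c\le t$ is denoted by $\mathcal G_t$.

No bound is placed on $|S|$. Fences will correspond to $a_i=b_{ij}=c=1$.

**Lemma 2.** Let $q\in\mathcal G_t$ have support $S$ and right-hand side $c$.

(i) We have $a_i\le c$ for $i\in S$. Deleting elements from $S$ leaves a graphical form.

(ii) Replacing each $b_{ij}$ by $\min\{b_{ij},t\}$ gives a form in $\mathcal G_t$ that is at least $q$ on $\mathcal M$.

(iii) If $X\subseteq S$ and $|X|\ge4t$, then $q(\chi^X)\le-1$.

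(iv) Let $T\subseteq S$ and $\mu_T=\max\{q(\chi^X)\mid T\subseteq X\subseteq S\}$. There is $q^T\in\mathcal G_t$, with support in $S\setminus T$ and the same coefficients $b_{ij}$, such that $q(y)\le q^T(y)+\mu_Ty_\emptyset$ on $\mathcal M_T$. If $|T|=1$, its right-hand side is at most $c-1$.

**Proof.** Part (i) follows by evaluating $q$ on subsets of $S$.

(ii) Suppose that the new form is positive at $\chi^X$, with $X\subseteq S$ minimal. Then $X$ contains a pair with $b_{ij}>t$. Since $a_i\le t$, deleting $i$ does not decrease the value, a contradiction.

(iii) Let $A\ge1$ and $B$ be the averages of the $a_i$ on $X$ and of the $b_{ij}$ on $E(X)$. Averaging over the $2t$-subsets of $X$ gives $2tA-t(2t-1)B\le c\le tA$, so $B\ge A/(2t-1)$. Hence $|X|A-\binom{|X|}2B\le0$, and $q(\chi^X)\le-c\le-1$.

(iv) Put $a_i'=a_i-\sum_{v\in T}b_{iv}$ and $S'=\{i\in S\setminus T\mid a_i'>0\}$. Let $q^T$ have support $S'$, coefficients $a'_i,b_{ij}$, and right-hand side
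$$c'=\max_{X\subseteq S'}\big(a'(X)-b(E(X))\big).$$
Then $0\le c'\le c$ and $\mu_T=c'+q(\chi^T)$. For $y\in\mathcal M_T$,
$$q(y)=q(\chi^T)y_\emptyset+\sum_{i\in S\setminus T}a_i'y_i-\sum_{ij\in E(S\setminus T)}b_{ij}y_{ij}\le q^T(y)+\mu_Ty_\emptyset .$$
If $T=\{v\}$, then $\mu_T\le0$ gives $c'\le c-a_v$. ∎

We call a form *reduced* if all $b_{ij}\le t$. Throughout, let
$$\theta=1/(128\,t^3).$$
The next lemma says that a violation requires either one heavy element or substantial negative correlation.

**Lemma 3.** Let $z\in\mathcal M$ have $z_\emptyset=1$ and all $z_i>0$, and define the symmetric matrix
$$D_{ij}=\max\{0,\ 1-z_{ij}/(z_iz_j)\}. \tag{2}$$
Let $q\in\mathcal G_t$ be reduced, with support $S$ and $q(z)>0$. Put $m=z(S)$, and let $\sigma_i=z_i/m$ on $S$ and $\sigma_i=0$ elsewhere. Then $m>1$, and either $\max_i\sigma_i\ge2\theta$ or $\sigma^TD\sigma\ge4\theta$.

**Proof.** Put $b_{ii}=a_i$, and let
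$$A=\sum_{i\in S}\sigma_ia_i,\qquad B=\sum_{i,j\in S}\sigma_i\sigma_jb_{ij},\qquad \Delta=\sigma^TD\sigma+\sum_i\sigma_i^2 .$$
Since $\sum\sigma_i^2\le\max\sigma_i$, the alternative follows from $\Delta\ge6\theta$. From $z_{ij}\ge z_iz_j(1-D_{ij})$ and $q(z)>0$ we obtain
$$mA-\tfrac12m^2(B-t\Delta)>c. \tag{3}$$
Also $mA>c\ge A\ge1$, so $m>1$.

Every sequence $v_1,\dots,v_\ell$ in $S$ satisfies $\sum_ja_{v_j}-\sum_{j<l}b_{v_jv_l}\le c$, because repeating an element cannot increase the left side. Drawing the $v_j$ independently from $\sigma$ gives
$$\ell A-\tbinom\ell2B\le c\qquad(\ell=0,1,2,\dots). \tag{4}$$
For $\ell=2t$ this yields $B\ge A/(2t)$.

*Case 1: $m\ge8t$.* By (3), $B-t\Delta<2A/m\le B/2$. Thus $t\Delta>1/(4t)$.

*Case 2: $m<8t$.* Average (4) over a random $\ell\in\{\lfloor m\rfloor,\lfloor m\rfloor+1\}$ with mean $m$. Its variance is at most $1/4\le m/4$, so
$$mA-\tfrac12m^2\big(1-\tfrac3{4m}\big)B\le c .$$
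Comparison with (3) gives $t\Delta>3B/(4m)>3/(64t^2)$.

In both cases $\Delta>3/(64t^3)=6\theta$. ∎

**Definition 4.** A *tester* for a cone $K$ is a procedure that, given a rational vector, either *accepts* it or returns a linear form that is nonnegative on $K$ and negative at that vector. The returned forms must have encoding length at most a number $\varphi$ that does not depend on the vector.

A tester accepts every point of $K$, and it may accept other points as well. The following lemma lets us combine testers.

**Lemma 5 (Lifting Lemma).** Let $\Sigma$ be a rational linear system in variables $(x,Y)$. Let $y^1,\dots,y^s$ be subvectors of $Y$, called *blocks*, with testers for cones $K_1,\dots,K_s$ and common bound $\varphi$. Call $x$ *liftable* if $\Sigma$ has a solution $(x,Y)$ with $y^j\in K_j$ for all $j$. Given a rational $x^*$, one can find either

(a) a solution $(x^*,Y)$ of $\Sigma$ whose blocks are all accepted, or

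(b) an inequality violated by $x^*$ and valid for all liftable points, of encoding length polynomial in $\langle\Sigma\rangle$ and $\varphi$. It is homogeneous if $\Sigma$ is.

The number of tester calls, their input lengths and the remaining work are polynomial in $\langle\Sigma\rangle$, $\varphi$ and $\langle x^*\rangle$. Testers are called only on solutions of $\Sigma$.

**Proof.** Emptiness of a polyhedron of given facet complexity can be decided in oracle-polynomial time from a strong separation oracle (Grötschel, Lovász and Schrijver [1988], Theorem 6.4.1). Run this algorithm in the space of $Y$. Answer a query with a violated constraint of $\Sigma$ at $x=x^*$, if there is one. Otherwise call the testers and answer with an inequality returned by one of them. If all accept, stop with (a).

Until then, the answers are legitimate for the empty polyhedron. So either (a) occurs within the time bound, or the algorithm declares emptiness. In the latter case the answers are also legitimate for the polyhedron defined by the inequalities used as answers, and this polyhedron is therefore empty.

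Write these inequalities as $Fx+GY\le f$. By Farkas' lemma, some extreme ray $\lambda$ of $\{\lambda\ge0\mid\lambda G=0\}$ satisfies $\lambda Fx^*>\lambda f$, and linear programming finds one. The inequality $\lambda Fx\le\lambda f$ is valid for all liftable points. The bound on its length follows from Cramer's rule, as $F,G,f$ do not involve $x^*$. ∎

## 3. Testers for graphical forms

### 3.1 An approximate tester

The tester does not know the support $S$ of a violated form. It keeps a probability vector $\pi$ on $[N]$, called the *prior*, as a guess of where $S$ lies. It asks for several decompositions of its input, all of which exist for points of $\mathcal C$, and tests the pieces recursively. We shall see that, whatever $S$ is, one of these decompositions makes progress.

Let $\delta\le1/4$ be the reciprocal of an integer. Let $\bar y$ be the average of all $\chi^X$, so that $\bar y_i=1/2$ and $\bar y_{ij}=1/4$.

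**Procedure $\mathrm{TEST}_r(y,\pi)$,** for $y\in\mathcal M$.

*Step 1 (smoothing).* If $r=0$ or $y=0$, accept. Otherwise scale $y$ so that $y_\emptyset=1$. Obtain $z$ by rounding the coordinates of $(1-\delta)y+\delta\bar y$ to nearest multiples of $\delta/(4N^4)$. Then $z\in\mathcal M$, $z_\emptyset=1$, all $z_i>0$, and $\|z-y\|_\infty\le\delta$. Define $D$ by (2).

Raise each $(1-\delta)\pi_i$ to the next larger multiple of $\delta/N$, and add the missing mass to the first entry. This gives a probability vector $p$ with $p_i\ge\max\{(1-\delta)\pi_i,\ \delta/N\}$.

*Step 2 (moves).* Each of the following $2N+1$ *moves* is a linear system in $z$ and some blocks $y^j$, together with a prior $\pi^j$ for each block. Every system includes $y^j\in\mathcal M$ and $\sum_jy^j=z$.

- *Shift at $u\in[N]$.* There is one block, with prior $p_i\big(1+\theta(D_{iu}-(Dp)_u)\big)$, $i\in[N]$.

- *Branch at $v\in[N]$.* There are two blocks, with $y^0_v=0$ and $y^1\in\mathcal M_{\{v\}}$. Both have prior $p$.

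- *Sample.* Compute $w_i=\theta p_i/z_i$ and regard these numbers as constants. There are blocks $y^0,\dots,y^N$, subject to
$$y^v_\emptyset+\sum_{j\in[N]}w_jy^v_j=w_vz_v,\qquad y^v_i\le w_vz_{iv}\qquad(v,i\in[N]). \tag{5}$$
The prior of each block $y^v$ is proportional to $(w_iy^v_i)_{i\in[N]}$, or uniform if this vector is zero.

Apply Lemma 5 to each move at the point $z$, testing the block $y^j$ by $\mathrm{TEST}_{r-1}(y^j,\pi^j)$. If every move has outcome (a), accept.

*Step 3 (cut).* Otherwise Lemma 5 gives a linear form $g$, nonnegative on all liftable points of some move, with $g(z)<0$. Scale $g$ so that $g(\bar y)=2N^2/\delta$, round its coefficients up to integers, and return the result.

Let us check, by induction on $r$, that this is a tester for $\mathcal C$ on inputs from $\mathcal M$. Each $\chi^X$ is liftable in every move. This is clear for shifting and branching. For sampling, take
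$$y^0=\frac{\chi^X}{1+w(X)},\qquad y^v=\frac{w_v\,\chi^X}{1+w(X)}\ \ (v\in X),\qquad y^v=0\ \ (v\in[N]\setminus X).$$

Thus $g$ is a nonnegative quadratic function of a uniformly random $\xi\in\{0,1\}^N$, with mean $\mu=g(\bar y)$. Its coefficients satisfy
$$g_{ij}=4\,\mathbb E[g\cdot(2\xi_i-1)(2\xi_j-1)],\qquad g_i+\tfrac12\sum_{j\ne i}g_{ij}=2\,\mathbb E[g\cdot(2\xi_i-1)].$$
Hence $|g_{ij}|\le4\mu$, $|g_i|\le2N\mu$ and $|g_\emptyset|\le2N^2\mu$. In particular $\mu>0$, so the scaling is possible.

The rounding in Step 1 changes the value of $g$ by at most $\delta\mu/2$. Therefore $(1-\delta)g(y)<-\delta\mu/2=-N^2$. Rounding the coefficients up preserves nonnegativity on $\mathcal C$ and adds at most $N^2$ to $g(y)$. So the returned form is negative at $y$, and its coefficients are integers of absolute value at most $5N^4/\delta$.

To measure progress, put
$$\Lambda=\ln(N^2/\delta),\qquad\gamma=\theta^4/\Lambda,\qquad\eta=2^{t+2}N^2\delta,$$
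$$\Psi_S(y,\pi)=\sum_{i\in S}y_i\Big(1+\frac1\Lambda\ln\frac{y_\emptyset}{y_i\pi_i}\Big).$$
A term is $0$ if $y_i=0$, and $+\infty$ if $y_i>0=\pi_i$. We use three properties.

(P1) The $i$-th term is at least $y_i$. The function $\Psi_S(\cdot,\pi)$ is concave and positively homogeneous, hence superadditive.

(P2) If $y_\emptyset=1$, $m=y(S)\ge1$ and all $\pi_i\ge\delta/N$, then $\Psi_S(y,\pi)\le2m$. Indeed, $\sum_{i\in S}y_i\ln(1/y_i)\le m\ln(N/m)\le m\ln N$.

(P3) In Step 1, $\Psi_S(z,p)\le\Psi_S(y,\pi)+4N\delta$. This follows from $\Lambda\ge2$, $z_i\le y_i+\delta$, and
$$z_i\ln\tfrac1{z_i}\le y_i\ln\tfrac1{y_i}+\delta\ln\tfrac1\delta,\qquad z_i\ln\tfrac1{p_i}\le y_i\ln\tfrac1{\pi_i}+2\delta+\delta\ln\tfrac N\delta .$$

**Lemma 6.** If $\mathrm{TEST}_r(y,\pi)$ accepts, then every reduced $q\in\mathcal G_t$, with support $S$ and right-hand side $c$, satisfies
$$q(y)\le2^c(1-\gamma)^r\,\Psi_S(y,\pi)+r\eta\,y_\emptyset .$$

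**Proof.** We use induction on $r$, and may assume $y_\emptyset=1$. For $r=0$ we have $q(y)\le c\,y(S)\le2^c\Psi_S(y,\pi)$.

Let $r\ge1$ and write $\Psi=\Psi_S(z,p)$. We have $q(y)\le q(z)+tN^2\delta$ and $tN^2\delta+2^t\cdot4N\delta\le\eta$. By (P3), it is enough to prove
$$q(z)\le2^c(1-\gamma)^r\Psi+(r-1)\eta. \tag{6}$$
This is trivial if $q(z)\le0$. Assume $q(z)>0$, and take $m,\sigma$ from Lemma 3. By (P2), $\Psi\le2m$.

We shall choose a move, with its accepted blocks $y^j$, and reduced forms $q_j\in\mathcal G_t$ with $q(y^j)\le q_j(y^j)$. Their supports $S_j$ and right-hand sides $c_j$ will satisfy
$$\sum_j2^{c_j-c}\,\Psi_{S_j}(y^j,\pi^j)\le\Psi-2\gamma m. \tag{7}$$
The right side is at most $(1-\gamma)\Psi$. So (6) follows by adding the induction hypotheses for the blocks, since $\sum_jy^j=z$. We take $q_j=q$ except for one block in Case 1. By Lemma 3, the following cases are exhaustive.

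*Case 1: $\sigma_v\ge2\theta$ for some $v$.*

Branch at $v$, and use for $y^1$ the form $q^{\{v\}}$ of Lemma 2(iv). By (P1) and $y^1_v=z_v$, the left side of (7) is at most
$$\Psi_S(y^0,p)+\tfrac12\Psi_S(y^1,p)\le\Psi-\tfrac12\Psi_S(y^1,p)\le\Psi-\tfrac12z_v\le\Psi-\theta m .$$
As $\theta\ge2\gamma$, (7) holds.

*Case 2: $\sigma^TD\sigma\ge4\theta$ and $\sigma^TDp\le2\theta$.*

Some $u$ satisfies $(D\sigma)_u-(Dp)_u\ge2\theta$. Shift at $u$, and put $s_i=\theta(D_{iu}-(Dp)_u)$. Since $|s_i|\le\theta$, we have $\ln(1+s_i)\ge s_i-\theta^2$. The potential therefore falls by
$$\frac m\Lambda\sum_i\sigma_i\ln(1+s_i)\ge\frac m\Lambda(2\theta^2-\theta^2)\ge2\gamma m .$$

*Case 3: $\sigma^TDp>2\theta$.*

Use the sample move. On $\{0,\dots,N\}$ define the probability distributions
$$\lambda(v)=y^v_\emptyset,\qquad\rho(v)=\frac1\theta\sum_jw_jy^v_j,\qquad P_i(v)=\frac{y^v_i}{z_i}.$$
If $P_i(v)>0$, then $\lambda(v),\rho(v)>0$ and $\pi^v_i=p_iP_i(v)/\rho(v)$. Substitution gives
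$$\sum_v\Psi_S(y^v,\pi^v)=\Psi-\frac m\Lambda\sum_i\sigma_i\big(\mathrm{KL}(P_i\|\lambda)+\mathrm{KL}(P_i\|\rho)\big). \tag{8}$$

Consider the mixture $R=(\lambda+\theta\rho)/(1+\theta)$. By the equations in (5), for $v\in[N]$,
$$R(v)=\frac{\theta p_v}{1+\theta}\ge\theta p_v(1-\theta).$$
Let $E_i=\{v\in[N]\mid D_{iv}>0\}$. By the inequalities in (5), $P_i(v)\le\theta p_v(1-D_{iv})$ for $v\in E_i$. Hence
$$R(E_i)-P_i(E_i)\ge\theta\big((Dp)_i-\theta\big).$$
The same lower bound holds for $d_i=\max\{\lambda(E_i),\rho(E_i)\}-P_i(E_i)$, so $\sum_i\sigma_id_i\ge\theta^2$. By Pinsker's inequality and convexity, the last sum in (8) is at least $2\sum_i\sigma_id_i^2\ge2\theta^4$. This proves (7). ∎

**Theorem 7.** Let $\varepsilon$ be the reciprocal of a positive integer. There is a tester for $\mathcal C$ such that every accepted $y$ satisfies $q(y)\le\varepsilon y_\emptyset$ for all $q\in\mathcal G_t$. Its running time is
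$$\big(tN\log(4/\varepsilon)\big)^{O(t^{14}\log(N/\varepsilon)\log(2/\varepsilon))}\,\langle y\rangle^{O(1)} .$$

**Proof.** If $y\notin\mathcal M$, return a violated constraint of $\mathcal M$. Otherwise run $\mathrm{TEST}_r$ with the uniform prior. Take $\delta=(\varepsilon/(2^tN))^C$, and let $r$ be an integer between $(t+\ln(24t/\varepsilon))/\gamma$ and twice that number. Since $r$ is polynomial in $t$ and $\log(1/\delta)$, a large enough absolute integer constant $C$ ensures $r\eta\le\varepsilon/2$. Moreover $r=O(t^{14}\log(N/\varepsilon)\log(2/\varepsilon))$.

Because of the rounding in Step 1, all systems in Step 2 have encoding length $(N\log(1/\delta))^{O(1)}$, at every depth. The same holds for all returned forms. By Lemma 5, a call makes $(N\log(1/\delta))^{O(1)}$ recursive calls, on inputs of that length. This gives the time bound.

Suppose that an accepted $y$, with $y_\emptyset=1$, has $q(y)>\varepsilon$ for some $q\in\mathcal G_t$. By Lemma 2(ii) we may take $q$ reduced, and we choose its support $S$ as small as possible. Deleting any $i\in S$ brings the value down to at most $\varepsilon$. Hence
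$$q(y)\le\varepsilon+t,\qquad a_iy_i>\sum_{j\in S\setminus\{i\}}b_{ij}y_{ij}\quad(i\in S).$$
Summing the latter inequalities gives $q(y)>\frac12\sum_ia_iy_i-c$, so $y(S)\le6t$. Also $y(S)>1$, since $c\,y(S)\ge\sum_ia_iy_i>c$. Now Lemma 6 and (P2) give
$$q(y)\le2^te^{-\gamma r}\cdot12t+\varepsilon/2\le\varepsilon,$$
a contradiction. ∎

### 3.2 An exact tester

A violation may be exponentially small, so Theorem 7 is not yet sufficient. We shall pay for its error with the slack that Lemma 2(iii) provides on large sets. Small sets are handled by the next lemma. We say that $X$ *avoids* a family $\mathcal H$ if no member of $\mathcal H$ is a subset of $X$.

**Lemma 8.** Let $\mathcal H$ be a family of $d$-subsets of $[N]$, $d\ge1$. In time $N^{O(d^3\log N)}$ one can write a homogeneous linear system whose projection $K_{\mathcal H}$ has these properties:

(i) $\chi^X\in K_{\mathcal H}$ whenever $X$ avoids $\mathcal H$;

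(ii) if all $d$-subsets of the support of a graphical form $q$ belong to $\mathcal H$, then $q\le0$ on $K_{\mathcal H}$.

**Proof.** For an arbitrary family $\mathcal H$ and a set $W$, let
$$F(\mathcal H,W)=\{y\in\mathcal M_W\mid y_i=0\text{ whenever } i\notin W,\ W\cup\{i\}\in\mathcal H\}.$$
We define cones $K(\mathcal H,j,\mathcal V)$, where $\mathcal V$ is a family of $j$-sets. For $j=0$ take $F(\mathcal H,\emptyset)$. For $j\ge1$ and $\mathcal V=\emptyset$ take $K\big(\mathcal H,j-1,\binom{[N]}{j-1}\big)$.

Otherwise, call two distinct members of $\mathcal V$ adjacent if their union does not avoid $\mathcal H$. Let $\Gamma(W)$ be the set of neighbours of $W$, and let $\mathcal V^+=\{W\in\mathcal V: |\Gamma(W)|\ge|\mathcal V|/2\}$. Then $y\in K(\mathcal H,j,\mathcal V)$ means that both conditions below hold.

(A) For each $W\in\mathcal V\setminus\mathcal V^+$, we have $y\in F(\mathcal H,W)+K(\mathcal H\cup\{W\},j,\Gamma(W))$.

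(B) We can write $y=y^0+\sum_{W\in\mathcal V^+}y^W$, where $y^0\in K(\mathcal H\cup\mathcal V^+,j,\emptyset)$ and
$$y^W\in F(\mathcal H,W)\cap K\big(\mathcal H\cup\Gamma(W),\,j,\,\mathcal V\setminus(\Gamma(W)\cup\{W\})\big).$$

Put $K_{\mathcal H}=K\big(\mathcal H,d-1,\binom{[N]}{d-1}\big)$. Each step lowers $j$ or at least halves $|\mathcal V|$. The recursion thus has depth $O(d^2\log N)$ and branching $O(N^d)$. Introducing variables for the summands gives a system of the stated size.

(i) We show by induction that each cone contains $\chi^X$ if $X$ avoids its family $\mathcal H$. In (A), use the first summand if $W\subseteq X$, and the second otherwise. In (B), if $X$ contains some $W\in\mathcal V^+$, then $X$ avoids $\Gamma(W)$ and we take $y^W=\chi^X$. Otherwise take $y^0=\chi^X$.

(ii) Let $S$ be the support of $q$. We show by induction that $q\le0$ on $K(\mathcal H,j,\mathcal V)$, provided that all $(j+1)$-subsets of $S$ lie in $\mathcal H$ and all $j$-subsets of $S$ lie in $\mathcal H\cup\mathcal V$.

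If $W$ is a $j$-subset of $S$ and $y\in F(\mathcal H,W)$, then $y_i=0$ on $S\setminus W$, so $q(y)=y_\emptyset\,q(\chi^W)\le0$. This settles $j=0$, and the case $\mathcal V=\emptyset$ is immediate.

In the remaining case, the members of $\mathcal V$ contained in $S$ are pairwise adjacent. If one of them, say $W$, is outside $\mathcal V^+$, apply (A) to it. The second cone there satisfies the proviso. Otherwise apply (B). The proviso then holds for $y^0$ and for each $y^W$ with $W\not\subseteq S$, while $y^W\in F(\mathcal H,W)$ suffices when $W\subseteq S$. ∎

**Theorem 9.** There is a deterministic tester for $\mathcal C$, with running time $N^{t^{O(1)}\log^2N}\langle y\rangle^{O(1)}$ and $\varphi\le N^{t^{O(1)}\log N}$, such that every accepted $y$ satisfies $q(y)\le0$ for all $q\in\mathcal G_t$.

**Proof.** Put $d=4t$ and $\varepsilon=1/(1+N^d)$. Introduce a coordinate $u_T$ for each $d$-subset $T$ of $[N]$. Let $\mathcal C'$ be the cone generated by the vectors $(\chi^X,u^X)$, where $u^X_T=1$ if $T\subseteq X$ and $u_T^X=0$ otherwise.

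We first build a tester for $\mathcal C'$. Given $(y,u)$, form for each $d$-set $T$ the family $\mathcal H_T=\{U\mid u_U\le u_T\}$. Regard this family as fixed, and apply Lemma 5 at $(y,u)$ to the system
$$\begin{gathered}y=y^0+y^1+y^2,\qquad y^0\in K_{\mathcal H_T},\\ y^1\in\mathcal M_T,\quad y^1_\emptyset=u_T,\qquad y^2\in\mathcal M,\quad y^2_\emptyset\le\sum_{U\in\mathcal H_T}u_U .\end{gathered} \tag{9}$$
The blocks are $y^1$ and $y^2$, and both are tested by Theorem 7.

Every generator of $\mathcal C'$ is liftable. Indeed, place $\chi^X$ in $y^0$ if $X$ avoids $\mathcal H_T$, in $y^1$ if $T\subseteq X$, and in $y^2$ otherwise. So outcome (b) gives a valid inequality for $\mathcal C'$, which we return. If all $T$ give outcome (a), we accept.

Suppose that $(y,u)$ is accepted, and let $q\in\mathcal G_t$ have support $S$ with $|S|\ge d$. Choose a $d$-set $T\subseteq S$ with $u_T$ maximum, and consider the solution found for (9). All $d$-subsets of $S$ lie in $\mathcal H_T$. Therefore:

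- $q(y^0)\le0$, by Lemma 8;
- $q(y^1)\le q^T(y^1)-y^1_\emptyset\le(\varepsilon-1)u_T$, by Lemma 2(iii), (iv) and Theorem 7;
- $q(y^2)\le\varepsilon y^2_\emptyset\le\varepsilon N^du_T$, by Theorem 7.

Adding gives $q(y)\le\big(\varepsilon(1+N^d)-1\big)u_T=0$.

To test $y$ alone, apply Lemma 5 once more. The system is $y\in K_\emptyset$, $y'=y$, and its only block $(y',u)$ is tested as above. Every $\chi^X$ is liftable. In outcome (a), the forms with $|S|\ge d$ are covered by the preceding argument, and those with $|S|<d$ by Lemma 8(ii) for the empty family.

For our $\varepsilon$, Theorem 7 takes time $N^{t^{O(1)}\log^2N}$ times a polynomial in its input length. The systems above have size $N^{O(t^3\log N)}$. The two nested applications of Lemma 5 increase these bounds only polynomially. ∎

## 4. Complexity of enforcing the facets of $\mathcal P^n$

We now return to complete pre-orders.

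**Theorem 10.** The class of all semi-$k$-fence inequalities of $\mathcal P^n$, $3\le k\le n/2$, can be enforced deterministically in time $n^{O(\log^2n)}\langle x\rangle^{O(1)}$.

**Proof.** Take two copies of each arc, one called *strict* and the other *weak*. These $N=2n(n-1)$ copies form the ground set. Consider the system consisting of $y_\emptyset=1$, the equations
$$y_e=1-x_{is}\ \ \text{for strict } e=(s,i),\qquad y_e=x_{si}\ \ \text{for weak } e=(s,i),$$
and the inequalities
$$y_{ef}\le2-x_{is'}-x_{i's} \tag{10}$$
for all node-disjoint $e=(s,i)$ and $f=(s',i')$ that are not both weak.

Let $x$ be the incidence vector of a complete pre-order $A$, and let $X$ be the set of copies to which the equations assign the value $1$. We claim that $\chi^X$ satisfies (10). Suppose that $e,f\in X$, with $e$ strict. Then $is\notin A$. Also $s'i'\in A$, by totality if $f$ is strict. If $is'$ and $i's$ were both in $A$, transitivity along $i,s',i',s$ would give $is\in A$. This proves the claim, so every vertex of $\mathcal P^n$ is liftable.

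Apply Lemma 5 with the tester of Theorem 9 for $t=1$. Outcome (b) is a violated valid inequality for $\mathcal P^n$.

In outcome (a), consider any semi-$k$-fence. Let $S$ consist of the strict copies of $(s_j,i_j)$, $j<k$, and the weak copy of $(s_k,i_k)$. The form $y(S)-y(E(S))-y_\emptyset$ is graphical, because $\ell-\binom\ell2\le1$ for all integers $\ell\ge0$. Hence
$$x_{s_ki_k}+\sum_{j<k}(1-x_{i_js_j})-\sum_{j<l}(2-x_{i_js_l}-x_{i_ls_j})\le y(S)-y(E(S))\le1 .$$
Collecting the constants gives (1). ∎

**Corollary 11.** Given integer weights $w$, one can find in time $n^{O(\log^2n)}\langle w\rangle^{O(1)}$ a point $\bar x\in Q^n$ that satisfies all semi-$k$-fence inequalities and has $w^T\bar x\ge\max\{w^Tx\mid x\in\mathcal P^n\}$.

**Proof.** Add $x\in Q^n$ and $w^Tx\ge\beta$ to the system above. Apply Lemma 5 with $\beta$ as the given variable and $x$ as part of $Y$. Outcome (b) shows that $\beta$ exceeds the maximum over $\mathcal P^n$. Bisection on the integers from $-\|w\|_1$ to $\|w\|_1+1$ finds $\beta$ with outcome (a) at $\beta$ and outcome (b) at $\beta+1$. The maximum is an integer, so it is at most $\beta$. Take the point found for $\beta$. ∎

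Thus $w^T\bar x$ lies between the true optimum and the optimum of the linear program with all semi-fences.

The same method applies to other known classes. Let $G$ be a graph whose vertices are node-disjoint arcs $e=(s_e,i_e)$ of $D_n$, with positive integer weights $a_e$. Let $\alpha(G,a)$ be the maximum, over vertex sets $X$, of $a(X)$ minus the number of edges inside $X$. The *graphical inequality* of Doignon, Fiorini and Joret [2006] can be written as
$$\sum_ea_ex_{s_ei_e}-\sum_{ef\in EG}(2-x_{i_es_f}-x_{i_fs_e})\le\alpha(G,a). \tag{11}$$
This class includes the simple fences, where $\alpha=1$, the reinforced fences of Leung and Lee [1994], and the inequalities of Koppen [1995].

**Theorem 12.** Each of the following classes, on $n$ nodes, can be enforced in time $n^{t^{O(1)}\log^2n}\langle x\rangle^{O(1)}$.

(i) The inequalities (11) with $\alpha(G,a)\le t$, for the linear ordering, partial ordering and acyclic subgraph polytopes.

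(ii) The clique inequalities $\ell\,x(S)-x(E(S))\le\binom{\ell+1}2$ with $1\le\ell\le t$, for the Boolean quadric polytope (Padberg [1989]).

(iii) The clique inequalities $x(E(S))\ge\ell|S|-k\binom{\ell+1}2$ with $1\le\ell\le t$, for the polytope of partitions into at most $k\le n$ classes (Chopra and Rao [1993]).

(iv) The 2-partition inequalities $\sum_{s\in S,u\in T}x_{su}-x(E(S))-x(E(T))\le|S|$, with $S,T$ disjoint and $|S|\le t$, for the clique partitioning polytope (Grötschel and Wakabayashi [1990]).

In (iii) and (iv), $x_{uv}=1$ means that $u$ and $v$ are in the same class.

**Proof.** In each case we apply Lemma 5 and Theorem 9. The form
$$q_{\ell,S}(y)=\ell\,y(S)-y(E(S))-\tbinom{\ell+1}2y_\emptyset$$
has value $-\frac12(|X\cap S|-\ell)(|X\cap S|-\ell-1)$ at $\chi^X$. So it belongs to $\mathcal G_{t^2}$ for $1\le\ell\le t$, which proves (ii).

(i) Use one copy of each arc, with $y_\emptyset=1$, $y_e=x_e$, and (10) for all node-disjoint pairs. Vertices are liftable because they contain no directed 4-cycle. The left side of (11) is at most $\sum a_ey_e-\sum_{ef\in EG}y_{ef}$, and this is at most $\alpha(G,a)$ for accepted $y$.

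(iii) Use $y_\emptyset=1$, $y_u=1/k$ and $y_{uv}=x_{uv}/k$. For a partition, $y$ is the average of $\chi^X$ over its $k$ possibly empty classes. The inequality reads $k\,q_{\ell,S}(y)\le0$.

(iv) Treat each of the $n^{O(t)}$ sets $S$ in turn. Take a block $y^C$ for each nonempty $C\subseteq S$. For distinct $s,s'\in S$ and distinct $u,v\notin S$, require
$$\sum_{C\ni s}y^C_\emptyset=1,\quad\sum_{C\ni s,s'}y^C_\emptyset=x_{ss'},\quad\sum_{C\ni s}y^C_u=x_{su},\quad\sum_Cy^C_{uv}\le x_{uv}.$$
A partition lifts by setting $y^C=\chi^X$ if some class $X$ has $X\cap S=C$, and $y^C=0$ otherwise. For every $T$, the left side of the inequality minus $|S|$ is at most $\sum_Cq_{|C|,T}(y^C)$, which is nonpositive when the blocks are accepted. ∎

Substituting $x_{uv}+x_{vu}-1$ for $x_{uv}$ transfers (iv) to $\mathcal P^n$. Doignon and Fiorini [2002] determined which of the resulting inequalities define facets.

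Our algorithm chooses its linear programs according to the input point. The last result, a direct consequence of known lower bounds, shows that no single small linear program can replace it.

**Proposition 13.** Every polyhedron that contains $\mathcal P^n$ and satisfies all semi-$k$-fence inequalities has extension complexity $2^{\Omega(n)}$.

**Proof.** Let $\ell=\lfloor n/2\rfloor-3$, and fix disjoint pairs $(s_j,i_j)$, $j\in[\ell+3]$. For $I\subseteq[\ell]$, take a semi-fence on the pairs indexed by $I\cup\{\ell+1,\ell+2,\ell+3\}$. For $J\subseteq[\ell]$, take a linear order that lists the $i_j$ with $j\notin J$, then the pairs $s_j,i_j$ with $j\in J$ one after another, and then the remaining nodes. The slack is $1-|I\cap J|+\binom{|I\cap J|}2$, which is $1$ if $I\cap J=\emptyset$ and $0$ if $|I\cap J|=1$.

Every nonnegative matrix with these entries has nonnegative rank $2^{\Omega(\ell)}$. Moreover, a polyhedron nested between two polyhedra has extension complexity at least the nonnegative rank of their slack matrix, minus one. Both facts can be found in Braun, Fiorini, Pokutta and Steurer [2015]. ∎

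**Remark 1.** Theorem 10 does not decide whether $x$ violates a semi-fence, because the algorithm may also cut off points that satisfy all of them. It is therefore consistent with the $\mathcal{NP}$-completeness results of Gurgel and Wakabayashi.

**Remark 2.** If a fixed violation $\varepsilon>0$ is tolerated, Theorem 7 may replace Theorem 9 in the proof of Theorem 10, and the time falls to $n^{O(\log n)}\langle x\rangle^{O(1)}$. The constants in our exponents are large, and we make no claim of practicality. We do not know whether the semi-fences can be enforced in polynomial time.
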